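# Prediction of Multilinear Words by Completing the Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** An automaton that guesses each symbol of an infinite word before reading it masters the word if it is wrong only finitely often. Smith proved that a single one-way deterministic finite automaton with sensing heads masters all multilinear words over a given alphabet. We give a short, self-contained proof of this theorem. By completing a square, we show that every multilinear word repeats itself on a schedule determined by one integer $k$. Our predictor follows the schedule and increases $k$ when the schedule fails. It does not parse its input, and it has eight heads where the original has ten.

## 1 Introduction

Periodic words are easy to predict because one number tells us where to look. However complicated the repeating pattern, a predictor that knows the period can copy the symbol lying one period back. A predictor that does not know the period can try $1,2,3,\dots$ in turn, until its mistakes stop.

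Now let the pattern grow, as it does in $\mathtt{abaabaaab}\cdots$. Words built from linearly growing repetitions are called multilinear. Such a word may interleave any number of repetitions, each with its own period and rate of growth, and in general no fixed delay predicts it. One might expect that a predictor must find where the repetitions begin and end, and then decide which ones correspond. We show that this is unnecessary: here too, one number tells us where to look.

### 1.1 Our contributions

We give a new proof of the main result of Smith [8, Theorem 6]: over any alphabet, there is one sensing multihead deterministic finite automaton that masters all multilinear words.

The proof rests on the fact that every multilinear word $\alpha$ has a positive integer $k$ for which

$$\alpha[x+2kj+k^3]=\alpha[x]$$

whenever $j$ is a positive integer and $x$ is close enough to $j^2/k$. We derive this directly from the definition of a multilinear word. The predictor copies symbols at this slowly growing delay, trying $k=1,2,3,\dots$ in turn. The input affects its head movements only through one bit, which records whether a copy has failed. Table 1 compares the two proofs.

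| | Smith [8] | this paper |
|---|---|---|
| heads | 10 | 8 |
| subroutines | 4 | 1 |
| supporting results | 19 lemmas, 2 theorems | 3 lemmas |
| uses a normal form | yes | no |
| locates the ends of repetitions | yes | no |
| analyzes the predictor separately on ultimately periodic words | yes | no |

**Table 1:** Two proofs that multilinear words can be mastered. The results counted for [8] are those of its Appendix B.

### 1.2 Related work

The model and the theorem are due to Smith [8], whose proof is the only earlier one we know. It puts the word into a normal form derived from [7], finds the ends of repetitions by cycle detection, places four heads at equally spaced repetitions, and extrapolates from three of them to the fourth. We keep three ideas from that paper: guessing the symbol under a trailing head, counting with distances between sensing heads, and raising a parameter after a mistake. The last is a form of Gold's identification by enumeration [4]. Stepping through the squares by counting off odd numbers is also classical; see [3] for sequence generation under time bounds. The new ingredients are the identity above and the predictor built on it.

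Multilinear words arise in the study of stream transducers [2] and stack automata [7], and they are exactly the morphic words of growth $O(n^2)$ [9]. In [7], each multilinear word is shown to be determined by a multihead automaton, but that automaton depends on the word. More recently, multihead automata have been studied as gamblers on infinite sequences, with head movements that are independent of the input [5] or adapt to it [1]. In [6], efficient predictors with mistake bounds are given for highly repetitive words, without the restriction to finite automata. Our proof uses none of these results.

### 1.3 Outline of paper

Section 2 recalls the definitions. Section 3 proves the identity, and Section 4 turns it into a predictor. Section 5 closes with two questions.

## 2 Preliminaries

The definitions in this section are those of [8].

### 2.1 Words

Fix a finite non-empty **alphabet** $A$. We write $|w|$ for the length of a string $w$, and $\alpha[1],\alpha[2],\dots$ for the symbols of an infinite word $\alpha$. We call $\alpha$ **multilinear** if

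$$\alpha=q\prod_{n\ge0} r_1^{a_1n+b_1}r_2^{a_2n+b_2}\cdots r_m^{a_mn+b_m} \tag{1}$$

for some $m\ge1$, string $q$, non-empty strings $r_i$, and integers $a_i,b_i\ge0$ with $a_i+b_i>0$. The product is concatenation. We refer to the displayed occurrence of $r_i^{a_in+b_i}$ as **segment** $(n,i)$.

### 2.2 Predictors

A **sensing multi-DFA predictor** has a deterministic finite control and finitely many read-only heads. Its tape holds a marker $\triangleright$ at position $0$ and the symbol $\alpha[x]$ at each position $x\ge1$. All heads start at position $0$. A transition depends on the state, on the symbols under the heads, and on which heads coincide. It changes the state, moves any subset of the heads one position to the right, and names a symbol of $A$.

The **guess** for position $x$ is the symbol named by the first transition that brings any head to $x$. The predictor **masters** $\alpha$ if every position is reached and the guess for $x$ equals $\alpha[x]$ for all but finitely many $x$.

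We use the name of a head for its position as well. "Move $u$" means that head $u$ advances by one position.

## 3 Scales of multilinear words

Call a positive integer $k$ a **scale** of $\alpha$ if $\alpha[x+2kj+k^3]=\alpha[x]$ for all positive integers $x,j$ such that

$$\frac{(j-1)^2}{k}+k\;\le\;x\;\le\;\frac{(j+1)^2}{k}-k. \tag{2}$$

For example, $\prod_{n\ge0}\mathtt a^{2n}\mathtt b$ has its $\mathtt b$'s at the perfect squares. It has scale $1$, since adding $2j+1$ carries the neighborhood of $j^2$ to that of $(j+1)^2$. In general, the idea is to choose $k$ so that every segment ends near a number $J^2/k$ with $J$ an integer.

**Lemma 1.** *Every multilinear word has a scale.*

*Proof.* Write $\alpha$ as in (1), and put $a=\sum_i a_i|r_i|$ and $b=\sum_i b_i|r_i|$. If $a=0$, then $\alpha=qwww\cdots$ for a non-empty string $w$, and we can rewrite this as $q\prod_{n\ge0}w^{n+1}$. So assume $a\ge1$.

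Segment $(n,i)$ occupies the positions $x$ with $P_{i-1}(n)<x\le P_i(n)$, where

$$P_i(n)=|q|+a\,\frac{n(n-1)}2+bn+\sum_{g=1}^{i}(a_gn+b_g)|r_g| \qquad(0\le i\le m).$$

Completing the square gives

$$P_i(n)=\frac{(2an+c_i)^2}{8a}+\delta_i$$

for integers $c_i\ge-a$ and rationals $\delta_i$ that do not depend on $n$. Choose a positive common multiple $e$ of $|r_1|,\dots,|r_m|$ so large that $k=8ae^2$ exceeds $|q|+b$ and every $|\delta_i|$. In terms of the integers $J_i(n)=e(2an+c_i)$, we have

$$P_i(n)=J_i(n)^2/k+\delta_i.$$

Let $d=4ek$. Then $J_i(n+d)=J_i(n)+k^2$, and therefore

$$P_i(n+d)=P_i(n)+2kJ_i(n)+k^3. \tag{3}$$

Now let $x,j$ satisfy (2). Since $x\ge k>|q|+b$, position $x$ lies in a segment $(n,i)$ with $n\ge1$. In particular, $J_{i-1}(n)$ and $J_i(n)$ are positive. Moreover,

$$\begin{aligned}
J_{i-1}(n)^2/k&<P_{i-1}(n)+k<x+k\le (j+1)^2/k,\\
J_i(n)^2/k&>P_i(n)-k\ge x-k\ge (j-1)^2/k,
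\end{aligned}$$

so $J_{i-1}(n)\le j\le J_i(n)$. Put $y=x+2kj+k^3$. By (3),

$$\begin{aligned}
y-P_{i-1}(n+d)&=x-P_{i-1}(n)+2k\bigl(j-J_{i-1}(n)\bigr)>0,\\
P_i(n+d)-y&=P_i(n)-x+2k\bigl(J_i(n)-j\bigr)\ge0.
\end{aligned}$$

Hence $y$ lies in segment $(n+d,i)$. The first line also shows that the offsets of $x$ and $y$ within their segments are congruent modulo $k$. Both segments are powers of $r_i$, and $|r_i|$ divides $k$, so $\alpha[y]=\alpha[x]$. □

## 4 Prediction of multilinear words

### 4.1 The predictor

Algorithm 1 keeps a candidate scale $k$ and a second counter $p$. Head $h$ makes its guesses by copying $2p+1$ symbols from head $t$, and then the next $2k$ symbols from head $s$. Since $t$ waits while $s$ is being read, the delay $h-t$ grows by $2k$ each time, which corresponds to increasing $j$ by one. The positions of $t$ and $h$ are governed by the polynomials

$$T(k,p)=kp^2+k,\qquad H(k,p)=k(p+k)^2+3k.$$

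---

**Algorithm 1** A predictor for multilinear words, with heads $h,t,s$ and counters $k,p$. Transitions with no stated guess name a fixed symbol of $A$.

```
 1: k ← 1;  p ← 3;  move t to position 10 and h to position 19
 2: loop
 3:     missed ← false
 4:     repeat k times
 5:         COPY(t)
 6:         repeat p times { COPY(t); COPY(t) }
 7:         move s until s = t
 8:         repeat k times { COPY(s); COPY(s) }
 9:     p ← p + 1
10:     if missed then
11:         move t forward by T(k+1, p+2) − T(k, p)
12:         move h forward by H(k+1, p+2) − H(k, p)
13:         k ← k + 1;  p ← p + 2

procedure COPY(u)
    move u
    move h, guessing α[u]
    if α[h] ≠ α[u] then missed ← true
```

---

**Implementation.** Five further heads provide four counters: $k$, $p$, and two loop counters. One of these heads is a base $z$, and each of the other four stores a counter as its distance to the right of $z$. To increment a counter, move its head. To decrement it, move $z$ and the heads of the other three counters. Sensing tells us whether a counter is zero and whether two counters are equal.

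To repeat something $k$ or $p$ times, raise an idle loop counter from zero until it equals $k$ or $p$, and then decrement it once per repetition until it is zero again. Two loop counters allow loops nested two deep, which suffices for lines 4–8. It also suffices for lines 11 and 12, where the distances are

$$(p+2)^2+4k(p+1)+1\qquad\text{and}\qquad(p+k+3)^2+k(6p+6k+9)+3.$$

Each of these is a fixed finite sum of terms from $\{1,k,p,k^2,kp,p^2\}$, and each term can be counted off by at most two nested loops. The flag *missed* is kept in the finite control. Thus Algorithm 1 is a sensing multi-DFA predictor with eight heads.

### 4.2 Correctness

Call an execution of lines 3–13 a **round** and an execution of lines 5–8 a **pass**. A round **fails** if it sets *missed* to true.

**Lemma 2.** *On any input, every round begins with $t=T(k,p)$, $h=H(k,p)$ and $p\ge3k$, and every round ends.*

*Proof.* Line 1 establishes the three conditions. Suppose that they hold at the start of a round.

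Only line 7 could run forever. But every pass begins with $s\le t+2k$: this is true initially and after line 8, and neither $t$ nor $k$ ever decreases. Lines 5 and 6 then advance $t$ by $2p+1>2k$. So $s<t$ when line 7 is reached, and that line ends.

The $k$ passes advance $t$ by $k(2p+1)$ and $h$ by $k(2p+2k+1)$, taking them to $T(k,p+1)$ and $H(k,p+1)$. The conditions therefore hold again after line 9. Lines 11–13 preserve the two equalities by construction. They also preserve the inequality, since a round that adds $1$ to $k$ adds $3$ in total to $p$. □

Number the passes of a round $v=0,\dots,k-1$, and put $j=kp+v+1$. By Lemma 2, pass $v$ begins with $t$ and $h$ at the positions

$$\begin{aligned}
t_0&=kp^2+k+v(2p+1),\\
h_0&=k(p+k)^2+3k+v(2p+2k+1)=t_0+2kj+k^3.
\end{aligned}$$

So its calls to COPY compare $\alpha[x]$ with $\alpha[x+2kj+k^3]$ for exactly those $x$ with

$$t_0<x\le t_0+2p+2k+1. \tag{4}$$

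**Lemma 3.** *A round that begins with $k$ equal to a scale of $\alpha$ does not fail.*

*Proof.* It suffices to show that (4) implies (2). Since $0\le v\le k-1$, the quantity

$$t_0-\frac{(j-1)^2}{k}=k+v-\frac{v^2}{k}$$

lies between $k$ and $2k-1$. Using (4), $p\ge3k$ and $j>kp$, we obtain

$$k\;\le\;x-\frac{(j-1)^2}{k}\;\le\;2p+4k\;\le\;4p-k\;\le\;\frac{4j}{k}-k.$$

As $(j-1)^2+4j=(j+1)^2$, this gives (2). □

**Theorem 1** (Smith [8]). *For every alphabet $A$, there is a sensing multi-DFA predictor that masters all multilinear words over $A$.*

*Proof.* Run Algorithm 1 on a multilinear word $\alpha$, which has a scale by Lemma 1. The counter $k$ starts at $1$ and increases by one exactly when a round fails. By Lemma 3 it never exceeds that scale, so only finitely many rounds fail. After these rounds, $k$ is constant, $h$ moves only in COPY, and every move of $h$ names the correct symbol. By Lemma 2, $h$ reaches every position.

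It remains to check that eventually no other head reaches a new position, so that the symbols named in COPY are the guesses that count. During a pass, $s$ and $t$ go no farther than $t_0+2p+2k+1$. This is at most $h_0=t_0+2kj+k^3$, because $j\ge p+1$.

For the counter heads, note that a round that does not fail performs $k(p+k+1)$ decrements, and so moves $z$ by that amount. Once $k$ is constant, $p$ grows by one per round, and summing gives $z\le kp^2/2+O(p)$ throughout the round that begins with value $p$. No counter exceeds $p+1$ in that round, so a bound of the same form holds for all five counter heads. Meanwhile $h\ge kp^2$. For large $p$, these heads therefore stay behind $h$.

Thus all but finitely many positions are first reached by $h$, with a correct guess, and the predictor masters $\alpha$. □

## 5 Conclusion

The segment boundaries of a multilinear word are given by quadratic polynomials with a common leading coefficient. This yields a single integer, the scale, which does for a multilinear word what the period does for a periodic one. Smith's theorem follows by trying each candidate in turn.

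Our predictor relies on sensing in order to count, so it does not answer the question in [8] of whether sensing can be avoided. One may also ask whether some analogue of a scale can be used to predict the morphic words of higher polynomial growth described in [9].
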